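\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\br}{\mathbf r}
\newcommand{\bp}{\mathbf p}
\newcommand{\be}{\mathbf e}
\newcommand{\bh}{\mathbf h}

\begin{document}

\title{How Many Players Can Invert the Ranking of a Tournament?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Call a player \emph{inverting} if deleting his or her matches exactly reverses the ranking of all the other players. We ask how many of the $n\geq 4$ players of one tournament can be inverting. For the Borda method (the number of wins, with an arbitrary schedule) the maximum is $n$. For the Massey, Colley and Bradley--Terry methods it is $n-2$: a set of positions occurs as the set of inverting players if and only if it misses one of the first two and one of the last two. For the Markov method (PageRank, with any damping factor in $(0,1)$) the maximum is $n-1$, among tournaments in which nobody except possibly the winner is undefeated. We also delete several players at once. For the Massey, Colley and Bradley--Terry methods, the largest possible number of groups whose deletion reverses the ranking is exactly $3\cdot 2^{n-2}-n-1$.
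\end{abstract}

\maketitle

\section{Introduction.}

A tournament has just ended with the ranking $P_1\succ P_2\succ\cdots\succ P_n$, and the organizers announce that one player has failed a doping test. The name is not yet known. The matches of this player will be deleted and the ranking computed again. Ch\`eze and Fieux \cite{CF} showed that, with the Borda, Massey, Colley and Markov methods, deleting the last player can put the others in exactly the opposite order. This is the inversion paradox.

The winner may still hope that the culprit is somebody else. Is this hope always justified, or can the ranking be reversed \emph{whoever} is deleted? For web pages the question reads: can the order given by PageRank be reversed by the removal of any single page? More generally, how many players of one tournament can be inverting?

This question separates methods which all suffer from the paradox. For every $n\geq4$ we obtain the following maxima. The last column counts the groups of players whose joint deletion reverses the ranking.

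\begin{center}
\begin{tabular}{l|c|c}
Method & Inverting players & Inverting groups\\ \hline
Borda & $n$ & $2^n-n-2$ (all of them)\\
Markov & $n-1$ & not determined\\
Massey, Colley, Bradley--Terry & $n-2$ & $3\cdot2^{n-2}-n-1$
\end{tabular}
\end{center}

\noindent For the Markov method we assume that no player other than $P_1$ is undefeated. Apart from this, the upper bounds hold for all schedules and all scores. They are attained by tournaments in which every match ends $1-0$.

For the last row, Theorem~\ref{thm:general} describes all the possible sets of inverting players. The only obstructions are that the first two players cannot both be inverting, and neither can the last two. Both obstructions disappear with the Markov method. Its bound comes instead from an inequality involving the deletions of $P_2,\dots,P_n$ together: they cannot all send the winner to the last place (Theorem~\ref{thm:markov}). Finally, for the Massey and Colley methods, $8n-15$ matches are enough to get $n-2$ inverting players (Proposition~\ref{prop:few}).

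The closest earlier results concern elections. Fishburn \cite{Fishburn} proved that, for monotone scoring rules, removing one candidate can invert the outcome; see \cite{Kondratev} for the consequences in sport. Saari \cite{Saari89,Saari90} studied the rankings of all subsets of candidates simultaneously. For plurality these rankings are arbitrary. For the Borda count the scores are tied by linear relations, which prevent all the deletions from reversing the ranking. An election corresponds to a tournament in which all pairs meet equally often, and these relations depend on that fact. Here the schedule is arbitrary, and the Markov ratings are not linear in the results. For tournaments, the examples of \cite{CF} concern the deletion of one prescribed player, and the effect of removing a player from real leaderboards is measured in \cite{OLK}.

Our constructions borrow two ideas. Adding cycles to a perfect tournament is the mechanism of \cite{CF}. Prescribing several rankings at once, by showing that a linear map is onto near a complete tie, is the method of \cite{Saari89}.

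\subsection{Notations and definitions.}
As in \cite{CF}, a tournament $\cT$ is a finite list of matches between players $P_1,\dots,P_n$, with their scores. We write $[n]=\{1,\dots,n\}$. Let $B_{ij}$ be the number of wins of $P_i$ against $P_j$, and $N_{ij}$ the number of matches between them. The tournament is \emph{connected} if the graph of the pairs with $N_{ij}>0$ is connected. When we define a tournament by the numbers $B_{ij}$, $i\ne j$, every match ends $1-0$. For $U\subseteq[n]$, the tournament $\cT[U]$ consists of the players of $U$ and the matches between them.

A ranking method $f$ associates a weak order on the players to each tournament on which it is defined.

\begin{definition}
Suppose that $f(\cT)=P_1\succ\cdots\succ P_n$. A set $X\subset[n]$ with $1\leq|X|\leq n-2$ is an \emph{inverting group} if $f(\cT[[n]\setminus X])$ is defined and ranks $P_j$ strictly above $P_i$ for all $i<j$ outside $X$. The player $P_v$ is \emph{inverting} if $\{v\}$ is an inverting group. We denote by $I_f(\cT)$ the set of these indices $v$.
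\end{definition}

Whenever we speak of inverting players or groups, it is understood that $f(\cT)=P_1\succ\cdots\succ P_n$. The paradox of \cite{CF} is the statement $n\in I_f(\cT)$.

\subsection{Some classical methods.}
Each of the following methods ranks the players by decreasing rating. The \emph{Borda} rating of a player is his or her number of wins.

The next three methods use the \emph{margin} $m_{ij}=-m_{ji}$ of $P_i$ against $P_j$. For the Massey method it is the total point difference in their matches. For the other two it is $B_{ij}-B_{ji}$. We set $p_i=\sum_j m_{ij}$ and define the Massey matrix $M$ by
$$(M\br)_i=\sum_jN_{ij}(r_i-r_j).$$
The rating vector $\br$ is the solution with $\sum_i r_i=0$ of
\begin{align*}
M\br&=\bp &&\text{(Massey \cite{Massey})},\\
(M+2I)\br&=\bp &&\text{(Colley \cite{Colley})},\\
\textstyle\sum_jN_{ij}\tanh(r_i-r_j)&=p_i\ \text{ for all } i &&\text{(Bradley--Terry \cite{BT,Zermelo})}.
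\end{align*}
Colley's original ratings are $(1+r_i)/2$ and give the same order. The Massey method is defined on connected tournaments, for which $M$ is invertible on the hyperplane $\sum_i r_i=0$. The Bradley--Terry method is defined on the connected tournaments for which a solution exists. This solution is unique, since it is a critical point of $\sum_{i<j}N_{ij}\log\cosh(r_i-r_j)-\sum_ip_ir_i$, which is strictly convex on the hyperplane.

For the \emph{Markov} method we fix $\alpha\in(0,1)$. We set $G_{ij}=B_{ij}/\sum_kB_{kj}$ if $P_j$ has lost a match. If $P_j$ is undefeated, all the entries of the $j$-th column are $1/n$, as in \cite{CF}. With $\be=(1,\dots,1)^T$, the ratings are given by
\begin{equation}\label{eq:markov}
\br=(1-\alpha)\be+\alpha G\br .
\end{equation}
They are positive and their mean is $1$.

\section{Inversion by a single player.}

\subsection{A general result.}
We isolate two properties. The first says that the top of the ranking has, as a whole, beaten the bottom. The margins may be counted in points or in wins, the choice being fixed for each method.

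\begin{definition}
A method $f$ has the \emph{cut property} if, whenever $f(\cT)$ is a strict order and is cut into a nonempty upper part $A$ and a nonempty lower part $A'$, we have $\sum_{i\in A,\,j\in A'}m_{ij}>0$.
\end{definition}

The second says that $f$ agrees with least squares when all the head-to-head records are nearly even. Let $\overline{\cT}$ be $\cT$ with every result reversed. Let $\cT_{(k)}$ be the union of $k+1$ copies of $\cT$ and $k$ copies of $\overline{\cT}$.

\begin{definition}
A method $f$ has the \emph{close tournament property} if the following holds for every connected tournament $\cT$ whose matches end $1-0$. If the Massey method ranks $P_i$ strictly above $P_j$ in $\cT$, then $f(\cT_{(k)})$ is defined and does the same for all large $k$.
\end{definition}

\begin{remark}\label{rem:transfer}
We have $\cT_{(k)}[U]=(\cT[U])_{(k)}$. Hence, for one large $k$, such a method reproduces all the strict Massey comparisons in all the connected tournaments $\cT[U]$.
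\end{remark}

Let us call $S\subseteq[n]$ \emph{admissible} if it contains neither $\{1,2\}$ nor $\{n-1,n\}$. In the next lemma, rows are read without their diagonal entry.

\begin{lemma}\label{lem:cycle}
Let $n\geq4$ and let $S$ be admissible. There is an antisymmetric integer matrix $(c_{ij})$ with zero row sums whose $v$-th row is strictly increasing if and only if $v\in S$.
\end{lemma}

\begin{proof}
Choose $a\in\{1,2\}\setminus S$ and $b\in\{n-1,n\}\setminus S$, and let $V=[n]\setminus\{a,b\}$. Put $H=2n^2$, $t_1=-H$, $t_n=H$, and $t_i=i$ for $1<i<n$. For $v\in V$, let $V_v=V\setminus\{v\}$. We shall choose integers $x_v,y_v$ with
$$x_v+y_v=\sigma_v:=(n-1)t_v-\sum_{i\in V_v}t_i$$
and set
$$c_{vi}=t_i-t_v\quad(i\in V),\qquad c_{va}=x_v-t_v,\qquad c_{vb}=y_v-t_v .$$
These rows have sum zero. We complete the matrix by antisymmetry, choosing $c_{ab}$ so that row $a$ has sum zero. Then row $b$ has sum zero too.

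If $v\in V\setminus S$, we take $x_v>y_v$, and row $v$ is not increasing. If $v\in S$, row $v$ is strictly increasing as soon as
$$x_v\leq1,\qquad y_v\geq n,\qquad x_v>-H\ \text{ if }1\in V_v,\qquad y_v<H\ \text{ if }n\in V_v.$$
The sums $x_v+y_v$ allowed by these conditions form an interval of integers containing all those between $-n^2$ and $n^2$. This interval is bounded below only if $1\in V_v$. In that case $t_v>0$ and $\sum_{V_v}t_i\leq n^2$, so $\sigma_v\geq-n^2$. It is bounded above only if $n\in V_v$. In that case $t_v\leq n$ and $\sum_{V_v}t_i\geq0$, so $\sigma_v\leq n^2$. Thus $x_v$ and $y_v$ can be chosen as required.

It remains to deal with rows $a$ and $b$. A strictly increasing row with sum zero begins with a negative entry and ends with a positive one. If $S$ meets $\{1,2\}$, then row $a$ begins with a positive entry, because $c_{12}=-c_{21}$. Otherwise we add the same integer to $c_{12}$, $c_{2b}$, $c_{b1}$, and subtract it from the transposed entries, so as to get $c_{12}=0$. Then neither row $1$ nor row $2$ is strictly increasing. We treat the other end in the same way, using the triangle $n-1,n,a$ to get $c_{n-1,n}=0$ if $S$ misses $\{n-1,n\}$. These two changes preserve the row sums. They do not touch the rows of $S$ or the rows $3,\dots,n-2$. The first does not alter $c_{n-1,n}$ and the second does not alter $c_{12}$.
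\end{proof}

\begin{theorem}\label{thm:general}
Let $f$ have the cut property and the close tournament property, and let $n\geq4$. A set $S\subseteq[n]$ is equal to $I_f(\cT)$ for some tournament $\cT$ if and only if it is admissible. In particular, the largest possible number of inverting players is $n-2$.
\end{theorem}

\begin{proof}
Suppose that $P_1$ and $P_2$ are both inverting. Each of them is last once the other is deleted. The cut property in these two smaller tournaments gives
$$\sum_{j\geq3}m_{2j}<0\qquad\text{and}\qquad\sum_{j\geq3}m_{1j}<0 .$$
Their sum contradicts the cut property in $\cT$ for $A=\{1,2\}$. The argument for $P_{n-1}$ and $P_n$ is symmetric.

Conversely, let $S$ be admissible and let $(c_{ij})$ be given by Lemma~\ref{lem:cycle}. For a large integer $K$, consider the tournament
$$B_{ij}=K+\operatorname{sign}(j-i)+3c_{ij}.$$
Each pair meets $2K$ times. In $\cT[U]$ the Massey matrix therefore acts as multiplication by $2K|U|$ on vectors of sum zero, and the Massey ranking is given by $\bp$. In $\cT$ we have $p_i/2=n+1-2i$, so the ranking is $P_1\succ\cdots\succ P_n$.

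Now delete $P_v$, let $\bp'$ be the new vector, and let $i<j$ be consecutive among the remaining indices. Then
$$(p'_j-p'_i)/2=-2+3(c_{vj}-c_{vi}).$$
If $v\in S$, all these differences are positive. If $v\notin S$, one of them is negative. By Remark~\ref{rem:transfer}, $I_f(\cT_{(k)})=S$ for large $k$.
\end{proof}

\subsection{Application to the Massey, Colley and Bradley--Terry methods.}

\begin{corollary}
For the Massey, Colley and Bradley--Terry methods and $n\geq4$, the possible sets of inverting players are exactly the admissible sets.
\end{corollary}

This follows from Theorem~\ref{thm:general} and the next proposition.

\begin{proposition}\label{prop:three}
These three methods have i) the cut property, ii) the close tournament property.
\end{proposition}

\begin{proof}
\emph{i)} We add the rating equations for $i\in A$. The terms with both indices in $A$ cancel. For the Massey method ($\eta=0$) and the Colley method ($\eta=2$) we get
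$$\sum_{i\in A,\,j\in A'}m_{ij}=\sum_{i\in A,\,j\in A'}N_{ij}(r_i-r_j)+\eta\sum_{i\in A}r_i .$$
The first sum on the right is nonnegative, and it is positive if $\cT$ is connected. The second is positive, since $A$ carries the largest coordinates of a nonzero vector of sum zero. For the Bradley--Terry method the right-hand side is $\sum_{i\in A,\,j\in A'}N_{ij}\tanh(r_i-r_j)>0$.

\emph{ii)} Let $\br^M$ be the Massey vector of $\cT$ and let $\varepsilon=1/(2k+1)$. Passing from $\cT$ to $\cT_{(k)}$ divides the numbers $N_{ij}$ by $\varepsilon$ and preserves $\bp$. The Massey vector becomes $\varepsilon\br^M$. The Colley vector becomes $\varepsilon(M+2\varepsilon I)^{-1}\bp=\varepsilon\br^M+O(\varepsilon^2)$. The Bradley--Terry equations become $F(\br)=\varepsilon\bp$, where $F$ is a smooth map from the hyperplane $\sum_i r_i=0$ to itself, with $F(0)=0$ and differential $M$ at $0$. By the inverse function theorem they have a solution $\varepsilon\br^M+O(\varepsilon^2)$. In all three cases the strict inequalities of $\br^M$ hold for large $k$.
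\end{proof}

\subsection{The Borda method.}
If all pairs meet equally often and all matches end $1-0$, the Borda and Massey rankings coincide, so the bound $n-2$ applies. With an arbitrary schedule there is no obstruction at all.

\begin{proposition}\label{prop:borda}
For every $n\geq4$ and every $S\subseteq[n]$, there is a tournament whose inverting groups for the Borda method are exactly the groups meeting $S$. In particular, all players and all groups can be inverting simultaneously.
\end{proposition}

\begin{proof}
Let $s_j=j-2j\,|S\setminus\{j\}|$ and let $K$ be a large integer. Put $B_{ij}=K+s_j-2i$ if $j\in S$, and $B_{ij}=K+s_j$ otherwise. Let $X\subset[n]$, possibly empty, and let $U=[n]\setminus X$. The number of wins of $P_i$ in $\cT[U]$ is
$$(|U|-1)K+\sum_{j\in U}s_j-s_i-2i\,|(S\cap U)\setminus\{i\}|=C_U+\big(2|S\cap X|-1\big)\,i,$$
where $C_U$ does not depend on $i$. This decreases with $i$ if $X$ misses $S$, and increases otherwise.
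\end{proof}

\begin{example}
For $n=4$, $S=[4]$ and $K=26$ we get
$$B=\begin{pmatrix}0&14&9&4\\17&0&7&2\\15&10&0&0\\13&8&3&0\end{pmatrix}.$$
The numbers of wins are $(27,26,25,24)$. Deleting $P_1$, $P_2$, $P_3$ or $P_4$ gives respectively $(9,10,11)$, $(13,15,16)$, $(18,19,21)$ or $(23,24,25)$.
\end{example}

\section{Inversion with the Markov method.}

\subsection{An impossibility theorem.}
Deleting $P_v$ has two opposite effects on $P_1$. The wins of $P_1$ against $P_v$ are lost. On the other hand, the other wins of $P_1$ may weigh more, because the losses of the same opponents against $P_v$ are erased. We show that the second effect makes up for the first on a suitable average.

For $U\subseteq[n]$ with $1\in U$, set
$$R(U)=\sum_{j\in U,\ B_{1j}>0}\ \frac{B_{1j}}{\sum_{i\in U}B_{ij}} .$$

\begin{lemma}\label{lem:key}
In any tournament, if $1\in U$ and $|U|\geq3$, there is $v\in U\setminus\{1\}$ such that $R(U\setminus\{v\})\geq\min\big(R(U),1\big)$.
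\end{lemma}

\begin{proof}
Let $J=U\setminus\{1\}$. If $B_{1v}=0$ for some $v\in J$, then deleting $v$ removes no term and increases no denominator, and we are done.

Otherwise every player of $J$ has lost to $P_1$. Let $G$ be the Markov matrix of $\cT[U]$. We write $R=R(U)$, $d=|J|-2\geq0$, and $g_j=G_{1j}$, $\gamma_j=g_j/R$ for $j\in J$. The numbers $\gamma_j$ lie in $(0,1)$ and have sum $1$. For $v\in J$,
$$R(U\setminus\{v\})=\sum_{j\in J\setminus\{v\}}\frac{g_j}{1-G_{vj}},$$
where $1-G_{vj}\geq g_j>0$. For fixed $j\in J$ we have
$$\sum_{v\in J\setminus\{j\}}(1-G_{vj})=d+g_j,\qquad\sum_{v\in J\setminus\{j\}}(1-\gamma_v)=d+\gamma_j .$$
The Cauchy--Schwarz inequality and the bound $d+g_j\leq\max(R,1)(d+\gamma_j)$ give
$$\sum_{v\in J\setminus\{j\}}\frac{(1-\gamma_v)^2}{1-G_{vj}}\geq\frac{(d+\gamma_j)^2}{d+g_j}\geq\frac{d+\gamma_j}{\max(R,1)} .$$
We multiply by $g_j=R\gamma_j$ and sum over $j$. Since $R/\max(R,1)=\min(R,1)$,
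$$\sum_{v\in J}(1-\gamma_v)^2R(U\setminus\{v\})\geq\min(R,1)\Big(d+\sum_{j\in J}\gamma_j^2\Big)=\min(R,1)\sum_{v\in J}(1-\gamma_v)^2 .$$
Thus a weighted mean of the numbers $R(U\setminus\{v\})$ is at least $\min(R,1)$.
\end{proof}

\begin{theorem}\label{thm:markov}
Let $\alpha\in(0,1)$ and $n\geq3$. Suppose that $P_1$ has the largest Markov rating in $\cT$ and that each of $P_2,\dots,P_n$ has lost a match. Then, for every $u$ with $2\leq u\leq n-1$, there is a set $U\ni1$ of size $u$ such that $P_1$ is not alone in the last place of $\cT[U]$.

In particular, one of $P_2,\dots,P_n$ is not inverting.
\end{theorem}

\begin{proof}
Let $\rho(U)$ be the sum of the first row of the Markov matrix of $\cT[U]$. In $\cT$ the rating $r_1$ is maximal, so $r_1\geq1$, and \eqref{eq:markov} gives
$$r_1\leq(1-\alpha)r_1+\alpha\,\rho([n])\,r_1.$$
Hence $\rho([n])\geq1$. If $P_1$ is alone in the last place of $\cT[U]$, then its rating $r'_1$ there satisfies $0<r'_1<1$, and
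$$r'_1>(1-\alpha)r'_1+\alpha\,\rho(U)\,r'_1.$$
Hence $\rho(U)<1$. It is therefore enough to find $U$ of size $u$ with $\rho(U)\geq1$.

Repeated use of Lemma~\ref{lem:key} gives $U\ni1$ of size $u$ with $R(U)\geq\min(R([n]),1)$. If $P_1$ has lost a match in $\cT$, then nobody is undefeated in $\cT$, so $R([n])=\rho([n])\geq1$. It follows that $\rho(U)\geq R(U)\geq1$. If $P_1$ is undefeated, then $R([n])=\rho([n])-1/n\geq1-1/n$. As $P_1$ is still undefeated in $\cT[U]$, we get $\rho(U)\geq R(U)+1/u>1$.
\end{proof}

\begin{remark}\label{rem:undefeated}
The hypothesis concerns $\cT$ only: players may become undefeated after a deletion. It is used because the column of an undefeated player has a nonzero diagonal entry. If this column is instead spread uniformly over the \emph{other} players, the theorem holds without any assumption on losses. Indeed, we may then give each undefeated player one loss against every other player without changing any of the Markov matrices, and the first case of the proof applies.
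\end{remark}

\subsection{Tournaments with $n-1$ inverting players.}
We now work near the tournament in which everybody beats everybody equally often.

\begin{lemma}\label{lem:linear}
Consider $u\geq3$ players with $B_{ij}=K+a_{ij}$, where the integers $a_{ij}$, $i\neq j$, are fixed. Let $w_i=\sum_{j\ne i}a_{ij}$, $l_i=\sum_{j\ne i}a_{ji}$ and
$$\mu_i=(u-1)w_i+l_i .$$
If $\mu_i>\mu_j$, then the Markov method ranks $P_i$ strictly above $P_j$ for all large $K$.
\end{lemma}

\begin{proof}
With $\varepsilon=1/K$, we have $G_{ij}=(1+\varepsilon a_{ij})/(u-1+\varepsilon l_j)$ for $i\neq j$. The vector $\br=(1-\alpha)(I-\alpha G)^{-1}\be$ is a smooth function of $\varepsilon$ near $0$, equal to $\be$ at $0$. Its derivative $\dot\br$ at $0$ has sum zero. Let $s=\sum_jl_j$. Differentiating \eqref{eq:markov} gives
$$\dot r_i=\alpha\Big(\frac{w_i}{u-1}-\frac{s-l_i}{(u-1)^2}-\frac{\dot r_i}{u-1}\Big),
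\quad\text{that is,}\quad
\dot r_i=\frac{\alpha\,(\mu_i-s)}{(u-1)(u-1+\alpha)} .\qedhere$$
\end{proof}

\begin{proposition}\label{prop:markov}
Let $\alpha\in(0,1)$ and $n\geq4$. Let $S\subset[n]$ miss some index $x$ with $1<x<n$. There is a tournament, in which every player has beaten every other player, whose set of inverting players for the Markov method is $S$.
\end{proposition}

\begin{proof}
We keep the notations of Lemma~\ref{lem:linear} for the $n$ players, allowing rational $a_{ij}$ for the moment. After the deletion of $P_v$, the numbers $\mu_i$ are replaced by
$$\mu^v_i=(n-2)(w_i-a_{iv})+l_i-a_{vi}\qquad(i\neq v).$$
Summing over either index gives
$$\sum_{i\neq v}\mu^v_i=(n-1)(s-w_v-l_v),\qquad\sum_{v\neq i}\mu^v_i=(n-2)\big((n-2)w_i+l_i\big).$$
Suppose that each vector $\mu^v$ has sum zero. Then $w_v+l_v=s$ for all $v$. Summing over $v$ gives $2s=ns$, so $s=0$ and $l_v=-w_v$. Consequently
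\begin{equation}\label{eq:mu}
\mu_i=(n-2)w_i\qquad\text{and}\qquad(n-3)\mu_i=\sum_{v\neq i}\mu^v_i .
\end{equation}

The linear map $(a_{ij})_{i\neq j}\mapsto(\mu^v_i)_{i\neq v}$ of $\mathbb Q^{n(n-1)}$ to itself is injective. Indeed, if all the $\mu_i^v$ vanish, then \eqref{eq:mu} gives $w_i=l_i=0$. Hence $(n-2)a_{iv}+a_{vi}=0$ for all $i\neq v$, and so $a_{iv}=0$ because $n-2\geq2$. The map is therefore onto, and we may prescribe the vectors $\mu^v$.

For $v\neq x$ we choose a rational vector $\mu^v$ of sum zero, strictly increasing if $v\in S$ and strictly decreasing otherwise. Since $1<x<n$, there is a strictly decreasing vector $\bh\in\mathbb Q^n$ of sum zero with $h_x=0$. We take $\mu^x_i=\lambda h_i$ for $i\neq x$, where $\lambda$ is a positive integer. By \eqref{eq:mu}, $(n-3)\mu_i-\lambda h_i$ does not depend on $\lambda$, for every $i\in[n]$. Thus $\mu_1>\cdots>\mu_n$ when $\lambda$ is large. We clear the denominators of the $a_{ij}$, and apply Lemma~\ref{lem:linear} to the whole tournament and to its $n$ deletions.
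\end{proof}

\begin{corollary}
Let $\alpha\in(0,1)$ and $n\geq4$. Among tournaments in which no player other than $P_1$ is undefeated, the largest possible number of inverting players for the Markov method is $n-1$.
\end{corollary}

\begin{example}
For
$$(a_{ij})=\begin{pmatrix}0&-7&6&7\\4&0&-2&-3\\-4&3&0&-1\\-6&5&-2&0\end{pmatrix}$$
we find $\mu=(12,-2,-4,-6)$ and $\mu^1=\mu^3=\mu^4=(-2,0,2)$. For large $K$, the players $P_1$, $P_3$ and $P_4$ are inverting.
\end{example}

\section{Inversion by several players.}

There are $2^n-n-2$ groups $X$ with $1\leq|X|\leq n-2$. By Proposition~\ref{prop:borda}, all of them can be inverting for the Borda method. For the methods of Theorem~\ref{thm:general} the largest proportion tends to $3/4$.

\begin{theorem}\label{thm:groups}
Let $f$ have the cut property and the close tournament property, and let $n\geq4$. The largest possible number of inverting groups is $3\cdot2^{n-2}-n-1$. This applies to the Massey, Colley and Bradley--Terry methods.
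\end{theorem}

\begin{proof}
The cut property gives $\sum_{j\geq2}m_{1j}>0$. Of two complementary subsets of $\{2,\dots,n\}$, at least one, say $W$, therefore satisfies $\sum_{j\in W}m_{1j}>0$. Such a set $W$ is nonempty. By the cut property, $f(\cT[W\cup\{1\}])$ is not a strict order with $P_1$ last. So at least $2^{n-2}$ of the $2^n-n-1$ sets $U$ with $|U|\geq2$ are not ranked in the reverse order. This proves the upper bound.

By Remark~\ref{rem:transfer}, it is enough to attain the bound for the Massey method. Define symmetric weights by $\nu_{1i}=n-i$ and $\nu_{in}=i-1$ for $1<i<n$, and $\nu_{ij}=1$ for all the other pairs. Let $(L\br)_i=\sum_j\nu_{ij}(r_i-r_j)$. Consider the strictly decreasing vector $\bh$ given by
$$h_1=2n-3,\qquad h_i=n+1-2i\quad(1<i<n),\qquad h_n=-(2n-3).$$
For $1<i<n$ we have
$$(L\bh)_i=(n-2)h_i+(n-i)(h_i-h_1)+(i-1)(h_i+h_1)=(2n-3-h_1)h_i=0.$$
Hence $L\bh=(\kappa,0,\dots,0,-\kappa)^T$ for some integer $\kappa$.

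Put $a_{ij}=\nu_{ij}(i-j)$, except that $\kappa$ is added to $a_{1n}$ and subtracted from $a_{n1}$. For a large integer $K$, let $B_{ij}=K\nu_{ij}+a_{ij}$. Then $N_{ij}=2K\nu_{ij}>0$ and $m_{ij}=2a_{ij}$.

If $U$ does not contain both $1$ and $n$, then $m_{ij}=N_{ij}(i-j)/K$ throughout $U$. The Massey ratings in $\cT[U]$ are thus $i/K$, up to an additive constant, and they increase with $i$.

In the whole tournament $M=2KL$ and $\bp=2L\big((1,2,\dots,n)^T+\bh\big)$. The ratings are thus $(i+h_i)/K$, up to an additive constant. The numbers $i+h_i$ are
$$2n-2,\ n-1,\ n-2,\ \dots,\ 2,\ 3-n,$$
so the ranking is $P_1\succ\cdots\succ P_n$. Every group containing $1$ or $n$ is therefore inverting, and there are $2^n-2^{n-2}-n-1$ such groups.
\end{proof}

\section{Many inversions with few matches.}

In the tournaments above, every pair of players meets many times. For the Massey and Colley methods, the maximum $n-2$ is also reached with an average of fewer than $16$ matches per player.

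\begin{definition}
For $n\geq4$, the tournament $\cF_n$ consists of the following $8n-15$ matches, all ending $1-0$.
\begin{itemize}
\item[-] For $1<i<n$, $P_1$ beats $P_i$ twice and $P_i$ beats $P_n$ twice.
\item[-] $P_n$ beats $P_1$ exactly $2n-5$ times.
\item[-] For $1\leq i<n$, $P_i$ and $P_{i+1}$ play two further matches and win one each.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:few}
The Massey and Colley methods rank $\cF_n$ as $P_1\succ\cdots\succ P_n$, and all the players $P_2,\dots,P_{n-1}$ are inverting.
\end{proposition}

\begin{proof}
In $\cF_n$ we have $\bp=(1,0,\dots,0,-1)^T$. After the deletion of $P_v$, with $1<v<n$, this vector becomes $(-1,0,\dots,0,1)^T$. Let $M$ be the Massey matrix of either tournament and let $\eta\in\{0,2\}$. It suffices to prove that the solution $\bh$, of sum zero, of
$$(M+\eta I)\bh=(1,0,\dots,0,-1)^T$$
is strictly decreasing.

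The maximum of $\bh$ is positive. At an index $i$ where it is attained, all the terms of $\sum_jN_{ij}(h_i-h_j)+\eta h_i$ are nonnegative. This excludes $i=n$. It then excludes $1<i<n$, since $N_{in}(h_i-h_n)>0$. So the maximum is attained only at $1$. Likewise the minimum is negative and attained only at $n$.

Set $g_i=h_i-2(h_1+h_n)/(4+\eta)$ and $\lambda=(4+\eta)/2$. From $h_1>0>h_n$ we get $g_1>0>g_n$. The equation of a player $P_i$ with $1<i<n$ reads
\begin{equation}\label{eq:path}
\sum_{j}(g_j-g_i)=\lambda g_i,
\end{equation}
where $j$ runs over those of $i-1$, $i+1$ that have not been deleted.

Suppose first that nobody is deleted and that $g_i\leq g_{i+1}$ for some $i$. If $g_{i+1}\geq0$, induction with \eqref{eq:path} gives $0\leq g_{i+1}\leq\cdots\leq g_n$. If $g_{i+1}<0$, it gives $g_1\leq\cdots\leq g_i<0$. Both are impossible.

Suppose now that $P_v$ is deleted. Using \eqref{eq:path} successively for $i=v-1,\dots,2$, we get $g_i=\beta_ig_{v-1}$ for $i<v$, with $\beta_1>\cdots>\beta_{v-1}=1$. As $g_1>0$, this gives $g_1>\cdots>g_{v-1}>0$. In the same way $0>g_{v+1}>\cdots>g_n$.
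\end{proof}

\section{Conclusion.}

The largest number of inverting players gives a worst-case comparison between methods which all suffer from the inversion paradox. When wins are simply counted, the ranking can be reversed by every deletion. With the Massey, Colley or Bradley--Terry method, one of the first two players and one of the last two are not inverting, and nothing more can be said about the set of inverting players. With the Markov method, if every player other than the winner has lost a match, at least one of these players is not inverting, and there may be only one.

Two points remain open for the Markov method. We do not know whether the assumption on losses in Theorem~\ref{thm:markov} can be dropped under the convention of \cite{CF}, as it can under that of Remark~\ref{rem:undefeated}. We also do not know the analogue of the proportion $3/4$ in Theorem~\ref{thm:groups}.

\begin{thebibliography}{10}

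\bibitem{BT} R.~A. Bradley and M.~E. Terry, Rank analysis of incomplete block designs: I. The method of paired comparisons, \emph{Biometrika} 39 (1952), 324--345.

\bibitem{CF} G.~Ch\`eze and E.~Fieux, The inversion paradox and ranking methods in tournaments, arXiv:2503.02429 (2025).

\bibitem{Colley} W.~N. Colley, \emph{Colley's bias free college football ranking method: the Colley matrix explained}, 2002.

\bibitem{Fishburn} P.~C. Fishburn, Inverted orders for monotone scoring rules, \emph{Discrete Appl. Math.} 3 (1981), 27--36.

\bibitem{Kondratev} A.~Y. Kondratev, E.~Ianovski and A.~S. Nesterov, How should we score athletes and candidates: geometric scoring rules, arXiv:1907.05082.

\bibitem{Massey} K.~Massey, \emph{Statistical models applied to the rating of sports teams}, Bluefield College, 1997.

\bibitem{OLK} H.~Oyarhoseini, J.~Lin and A.-H. Karimi, A unified perturbation framework for analyzing leaderboard stability and manipulation, arXiv:2605.15761 (2026).

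\bibitem{Saari89} D.~G. Saari, A dictionary for voting paradoxes, \emph{J. Econom. Theory} 48 (1989), 443--475.

\bibitem{Saari90} D.~G. Saari, The Borda dictionary, \emph{Soc. Choice Welf.} 7 (1990), 279--317.

\bibitem{Zermelo} E.~Zermelo, Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung, \emph{Math. Z.} 29 (1929), 436--460.

\end{thebibliography}

\end{document}
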